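# Display Ranking with Nightly Updates: The Optimal Competitive Ratio for Large Equity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent study of VolunteerMatch considers online display ranking with weight $\gamma$ on efficiency and $1-\gamma$ on equity. For large equity thresholds, it shows that a balancing algorithm attains the optimal competitive ratio $1-(1-\gamma)/e$. That analysis assumes real-time sign-up counts, but the deployed algorithm refreshes its counts once a night. We determine how much of the guarantee can survive this restriction. We assume that in one day no opportunity can attract more than $\lambda$ times its threshold in expected sign-ups, where $\lambda$ is known. Algorithms may randomize and use the full record of past days, but they cannot see earlier arrivals on the current day. For large thresholds, the optimal ratio is $\gamma+(1-\gamma)\Gamma(\lambda)$, and we characterize $\Gamma(\lambda)$ for every $\lambda$. Nightly updates cost nothing if and only if $\lambda\le\lambda^*$, a constant defined by an explicit differential equation (numerically, $1.399$). For $\lambda\ge3$ we obtain a closed form, asymptotic to $2/\sqrt\lambda$. In between, $\Gamma(\lambda)$ is given by a linear variational problem. For $\lambda\ge1$, balancing on nightly counts achieves at most $\gamma+(1-\gamma)/(1+\lambda)$.

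*Key words:* online matching, display ranking, stale information, equity, competitive analysis

## 1. Introduction

The study *Redesigning VolunteerMatch's Ranking Algorithm* (hereafter [VM]) considers a platform that values both the number of sign-ups and their spread across volunteering opportunities. Its Proposition 1 bounds the competitive ratio of every online algorithm by $1-(1-\gamma)/e$. Its Corollary 1 matches this bound for large equity thresholds with a balancing algorithm, which penalizes an opportunity after every sign-up.

The platform could not apply penalties that quickly. Section 3.2 of [VM] reports that the deployed algorithm, SmartSort, updates its counts only at night. An opportunity can therefore hold the top position for a whole day, however many sign-ups it collects. This raises the question we study: *what is the best guarantee available to any ranking algorithm whose state changes only at night?*

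The answer depends on the *daily demand* $\lambda$. This is a known bound on the expected sign-ups that an opportunity could attract in one day, relative to its threshold. Our exact results concern large thresholds, as does the optimality result in [VM].

**A Tight Characterization.** For every $\lambda>1$, we construct hard instances and an algorithm that matches them (Proposition 1 and Theorem 1). The algorithm divides each opportunity into priced slots and records how much of each slot remains. It values a sign-up at the *average* price of the slots it uses. The hard instances gradually reveal which opportunities are overexposed, and their value function supplies the algorithm's prices.

**The Exact Point at Which Nightly Updates Become Costly.** The real-time ratio remains attainable if and only if $\lambda\le\lambda^*\approx1.399$ (Theorem 2). Thus nothing is lost in the worst case even when a single day's traffic could more than fill an opportunity.

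**The Cost of High Demand.** For $\lambda\ge3$ we find the optimal ratio in closed form (Theorem 3). As $\lambda\to\infty$, it is $\gamma+(1-\gamma)(2/\sqrt\lambda+O(1/\lambda))$. This asymptotic guarantee also holds for the unit thresholds used by VolunteerMatch (Corollary 2).

Section 2 presents the model and the characterization, Section 3 evaluates it, and Section 4 concludes. Proofs are in the appendices.

### 1.1. Further Related Work

The ratio $1-1/e$ with real-time information and large capacities is due to Mehta et al. (2007) for budgeted allocation and to Golrezaei et al. (2014) for assortments. Feng and Niazadeh (2022) improve it when a batch of arrivals is revealed *before* it is allocated. We study the opposite information structure, in which the batch is revealed afterwards. Like them, we choose allocations by concave maximization.

The closest impossibility results concern allocation without coordination. Awerbuch et al. (2005) prove polynomial lower bounds for oblivious client–server assignment. Dobzinski et al. (2014) show that one-round randomized matching protocols with short messages lose a factor of roughly $\sqrt n$. These results anticipate our square-root decay, and we borrow from the latter the idea of hiding a useful item among popular ones. Their bounds are orders of growth in the size of the market. Ours are exact ratios over arbitrarily many days.

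Mitzenmacher (2000) studies herding caused by stale information in queues, and Dahlin (2000) counters it by randomizing according to the age of the information. Our accounting follows the gain splitting of Devanur et al. (2013) and the LP-free analysis of Goyal et al. (2020). The resulting problem for a single opportunity resembles one-way trading (El-Yaniv et al. 2001).

## 2. Equitable and Efficient Ranking with Nightly Updates

### 2.1. Model

**Model Dynamics.** We follow [VM]. There are $n$ opportunities with thresholds $m_i\in\mathbb N$. When shown ranking $S$, volunteer $t$ signs up for at most one opportunity, choosing $i$ with probability $\phi_{i,t}(S)$. The choice function $\phi_t$ is revealed on arrival.

We divide the arrival sequence into consecutive *days*. An adversary fixes the sequence and its division in advance. Let $d_{i,t}=\max_S\phi_{i,t}(S)$. An instance has *daily demand at most $\lambda$* if
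$$\sum_{t\text{ on day }j}d_{i,t}\le\lambda m_i\qquad\text{for all }i,j.$$

**Definition 1 (Nightly Algorithm).** A nightly algorithm knows $\gamma$, $\lambda$ and the thresholds. Its ranking for volunteer $t$ may depend on $\phi_t$, on its own randomness, and on the choice functions, rankings and sign-ups of earlier days. It may depend on nothing else.

**Platform Objective.** If $Z_i$ is the final number of sign-ups for $i$, the objective is
$$\mathbb E\Big[\gamma\sum_iZ_i+(1-\gamma)\sum_i\min\{Z_i,m_i\}\Big],\qquad\gamma\in[0,1].$$
We call the second sum *equity*.

**Performance Metric.** The benchmark OPT is the best policy that knows the instance and observes sign-ups as they occur. Let $\mathrm{CR}^*(\lambda,\gamma,\underline m)$ be the supremum, over nightly algorithms, of the worst-case ratio to OPT. The worst case is over instances with daily demand at most $\lambda$ and all $m_i\ge\underline m$.

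### 2.2. Algorithm Design and Analysis

Fix $\lambda>1$. We first define the quantity that governs the problem.

Let $\Psi:[0,\infty)\to[0,1]$ be concave and nondecreasing with $\Psi(0)=0$, and let $\psi$ be its right derivative. A *path* consists of a length $o\in(0,1]$, a start $x_0\ge0$, and a nondecreasing target $T:[0,o]\to(x_0,\infty)$. It determines $x(s)$, $P(s)$ and $r(s)$ through
$$\lambda x'=T-x,\qquad\lambda P'=\Psi(T)-P,\qquad r=\frac{\Psi(T)-P}{T-x},\tag{1}$$
starting from $x(0)=x_0$ and $P(0)=\Psi(x_0)$.

**Definition 2 (Admissibility).** For $\Gamma\in[0,1]$, the pair $(\Gamma,\Psi)$ is admissible if $\Psi(x)\le\min\{x,1-\Gamma\}$ for all $x$, and every path satisfies
$$x(o)-P(o)+\int_0^or(s)\,ds\ \ge\ \Gamma o.\tag{2}$$
Let $\Gamma(\lambda)$ be the supremum of $\Gamma$ over admissible pairs.

All of these constraints are linear in $(\Gamma,\Psi)$.

We will use a second form of (2). A *profile* is a nondecreasing, right-continuous function $G:[0,\infty)\to[0,1]$ that eventually equals $1$. Define
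$$R_G(T)=\frac{\int_0^T\psi G}{\int_0^TG},$$
with $R_G(T)=\psi(\inf\{G>0\})$ when the denominator vanishes. The function $R_G$ is nonincreasing. Given a path, put
$$G_s(\xi)=\mathbb 1\{\xi\ge x_0\}\exp\big(-|\{s'<s:T(s')>\xi\}|/\lambda\big).$$
Differentiating in $s$ shows that $x(s)=\int(1-G_s)$ and $P(s)=\int\psi(1-G_s)$. Equivalently, $x(s)=\mathbb E\,\Xi_s$ and $P(s)=\mathbb E\,\Psi(\Xi_s)$, where $\Xi_s$ has distribution function $G_s$. Since $G_o$ is a constant multiple of $G_s$ on $[0,T(s))$, inequality (2) reads
$$\int_0^\infty(1-\psi)(1-G_o)+\int_0^oR_{G_o}(T(s))\,ds\ \ge\ \Gamma o.\tag{3}$$

**Proposition 1 (Upper Bound on Competitive Ratio).** *For each $\lambda>1$, there is an admissible pair $(\Gamma_0,\Psi)$ such that $\mathrm{CR}^*(\lambda,\gamma,\underline m)\le\gamma+(1-\gamma)\Gamma_0$ for all $\gamma$ and $\underline m$.*

In the hard instances, a pool of opportunities receives a small amount of demand each day, while a random part of the pool receives the maximum demand $\lambda$. The algorithm cannot identify that part until night. The construction then recurses on each overexposed part. The main difficulty is that some paths do not correspond to any such instance. In Appendix A.1 we show that the most demanding paths are limits of paths that do.

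The next example shows that balancing can do poorly on nightly counts.

**Example 1.** Let $\lambda\ge1$, and take two opportunities with thresholds $m$ and $\lfloor\lambda m\rfloor$. Volunteers look only at the top position. On day one, $\lfloor\lambda m\rfloor$ volunteers accept opportunity 1 with probability $1$ and opportunity 2 with probability $1-\varepsilon$. On day two, $m$ volunteers accept only opportunity 1, with probability $1$.

A balancing algorithm maximizes sign-up probabilities weighted by a common function of the fill rates $Z_i/m_i$, which we take to be positive at zero. On nightly counts, it shows opportunity 1 throughout day one, so its equity is at most $m$. As $\varepsilon\to0$ and $m\to\infty$, its ratio is at most $\gamma+(1-\gamma)/(1+\lambda)$.

Our algorithm guards against such repetition by randomizing. One can think of $\psi(\xi)$ as the price of slot $\xi$, and of $G_i(\xi)$ as the fraction of that slot still open at opportunity $i$.

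**Definition 3 (Average-Price Algorithm).** Fix an admissible pair $(\Gamma,\Psi)$, and start with $G_i\equiv1$. For $q\in[0,1]$, let $T_i(q)$ be the largest solution of $\int_0^TG_i=\lambda q$, and let $\rho_i(q)=R_{G_i}(T_i(q))$.

*During the day.* Let $\mathcal P_t$ be the convex hull of the vectors $(\phi_{i,t}(S))_i$. Using a fixed rule for ties, choose $p_t\in\mathcal P_t$ to maximize
$$\sum_{i:\,d_{i,t}>0}\Big[\gamma p_i+(1-\gamma)\,d_{i,t}\int_0^{p_i/d_{i,t}}\rho_i(q)\,dq\Big].\tag{4}$$
Independently draw a ranking whose expected sign-up probabilities are $p_t$.

*At night.* With $T_{i,t}=T_i(p_{i,t}/d_{i,t})$, and omitting terms with $d_{i,t}=0$, set
$$G_i(\xi)\leftarrow G_i(\xi)\Big(1-\frac1{\lambda m_i}\sum_{t\text{ today}}d_{i,t}\,\mathbb 1\{T_{i,t}>\xi\}\Big).\tag{5}$$

The factor in (5) lies in $[0,1]$ and is nondecreasing in $\xi$, so $G_i$ remains a profile and a step function. Each $\rho_i$ is continuous and nonincreasing, so (4) is concave and continuously differentiable. We analyze exact maximizers and make no claim about running time.

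**Theorem 1 (Lower Bound on Competitive Ratio).** *Let $\lambda>1$ and let $(\Gamma,\Psi)$ be admissible. On instances with daily demand at most $\lambda$ and thresholds at least $\underline m$, the average-price algorithm has competitive ratio at least*
$$\big(1-1/\sqrt{2\underline m}\big)\big(\gamma+(1-\gamma)\Gamma\big).$$

The proof, in Appendix A.2, uses rearrangements to reduce an arbitrary history to a single path.

**Corollary 1 (Asymptotically Optimal Algorithm).** *For $\lambda>1$, the supremum defining $\Gamma(\lambda)$ is attained, and*
$$\lim_{\underline m\to\infty}\mathrm{CR}^*(\lambda,\gamma,\underline m)=\gamma+(1-\gamma)\Gamma(\lambda).$$

Indeed, Proposition 1 and Theorem 1 with $\gamma=0$ show that every admissible $\Gamma$ is at most $\Gamma_0$. Hence $\Gamma(\lambda)=\Gamma_0$, and the two bounds meet.

## 3. Toward Explicit Guarantees

### 3.1. When Nightly Updates Are Free

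Consider the initial value problem
$$a'=\frac{b\,(a+\frac12)}{2a+b},\qquad b(u)=a(u)+\tfrac12-u,\qquad a(0)=0.\tag{6}$$
Let $\tau$ be the first zero of $b$, and put $\lambda^*=1/\tau$. Appendix B.1 shows that $\tau\in(\frac12,1)$. Numerical integration gives $\tau\approx0.715$ and $\lambda^*\approx1.399$. The proofs do not use these decimals.

**Theorem 2 (Critical Daily Demand).** *Let $\gamma<1$ and $\lambda>0$. Then $\lim_{\underline m\to\infty}\mathrm{CR}^*(\lambda,\gamma,\underline m)$ equals $1-(1-\gamma)/e$ if $\lambda\le\lambda^*$, and is strictly smaller if $\lambda>\lambda^*$.*

Accordingly, we set $\Gamma(\lambda)=1-1/e$ for $\lambda\le1$. For $\lambda\le\lambda^*$, the optimal algorithm is Definition 3 with parameter $\lambda^*$ and the classical prices $\psi(\xi)=(1-e^{\xi-1})^+$.

### 3.2. High Daily Demand

**Theorem 3 (Closed Form).** *Let $\lambda\ge3$ and $\eta=e^{-1/(2\lambda)}$. Let $z$ be the positive root of*
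$$\lambda\eta^2z^2+4\lambda(1-\eta)z=1.$$
*Then $\Gamma(\lambda)=1-\lambda z^2$.*

Table 1 compares these ratios with Example 1. For general $\gamma$, an entry $c$ becomes $\gamma+(1-\gamma)c$.

**Table 1.** Ratios for $\gamma=0$ and large thresholds.

| $\lambda$ | 1 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Optimal nightly algorithm | 0.632 | 0.574 | 0.508 | 0.416 | 0.173 |
| Balancing on nightly counts, at most | 0.500 | 0.250 | 0.167 | 0.091 | 0.010 |

The leading term does not require large thresholds.

**Corollary 2 (Arbitrary Thresholds).** *As $\lambda\to\infty$, uniformly in $\gamma$ and $\underline m\ge1$,*
$$\mathrm{CR}^*(\lambda,\gamma,\underline m)=\gamma+(1-\gamma)\big(2/\sqrt\lambda+O(1/\lambda)\big).$$

As in [VM], $\underline m$ is only a lower bound on the thresholds. The guarantee covers instances in which every $m_i=1$, while the matching hard instances use large thresholds.

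## 4. Conclusion

For large thresholds, the real-time guarantee of [VM] extends to nightly updates exactly up to daily demand $\lambda^*$. Beyond that point, the average-price algorithm is still optimal. It needs more infrastructure than SmartSort: a demand bound, randomized rankings, and a record of each day's choice functions.

Two questions remain. We have no closed form for $\Gamma(\lambda)$ on $(\lambda^*,3)$, and we have not determined the exact ratio for fixed small thresholds.

## Appendix A: Omitted Details from Section 2.2

### A.1. Proof of Proposition 1

We first construct the instances. We then define $\Psi$ from them and verify (3).

**Step (i): Constructing Hard Instances.** A *plan* describes how to treat a pool of opportunities with common threshold $m$. It has a volume $V\ge0$ and a nondecreasing affine function $U$. Plans are built in finitely many steps from three rules.

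- *Stop* has $V=0$ and $U(x)=x$.
- *Fill* has $V=1$ and $U(x)=1$.
- *Split* has parameters $\delta,q_1,\dots,q_K>0$ with $K\delta\le1$, and subplans $(V_k,U_k)$ for $k=1,\dots,K$.

For a split, define $N_{K+1}=1$, and define $N_K,\dots,N_1$ by
$$\delta N_{k+1}+\lambda(N_k-N_{k+1})=\delta/q_k.\tag{7}$$
We require $N_1>\dots>N_{K+1}$. With $x_k=x+\delta\sum_{j<k}q_j$, set
$$N_1V=K\delta+\sum_k(N_k-N_{k+1})V_k,$$
$$N_1U(x)=x_{K+1}+\sum_k(N_k-N_{k+1})\,U_k(x_k+\lambda q_k).$$

**Lemma 1.** *Every plan with $V>0$ gives $\mathrm{CR}^*(\lambda,\gamma,\underline m)\le\gamma+(1-\gamma)U(0)/V$.*

*Proof.* By continuity, we may take all parameters rational, slightly decreasing $\lambda$ and each $\delta$ if needed. Choose a page size $\ell$, then $n$, then $m$, each large and divisible enough for the construction below.

Stop sends no volunteers. Fill uses one day. For each opportunity in the pool, it sends $m$ volunteers who look only at the top position and accept only that opportunity.

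To split a pool $C_1$ of size $hN_1$, draw a fresh, uniformly random chain $C_1\supset\dots\supset C_{K+1}$ with $|C_k|=hN_k$. Let $B_k=C_k\setminus C_{k+1}$. On day $k$ of the split, send $\delta hm$ volunteers. Each has a compatibility set $D$ consisting of

- $\ell N_{k+1}$ members of $C_{k+1}$, and
- $\ell(\lambda/\delta)(N_k-N_{k+1})$ members of $B_k$.

Every such set occurs equally often, and the order of arrival is uniformly random. A volunteer inspects one of the first $\ell$ positions uniformly at random, and signs up exactly when its occupant is in $D$. By (7), $|D|=\ell/q_k$. The day's demand is $\delta m$ for each member of $C_{k+1}$ and $\lambda m$ for each member of $B_k$. After day $K$, run the subplans one after another, using subplan $k$ on $B_k$.

Applied to all $n$ opportunities, the plan sends $Vnm$ volunteers.

*The algorithm.* Suppose that a pool has received at most $xm$ expected sign-ups per member before its plan starts. We claim that its expected final equity is at most $U(x)m$ per member. This is immediate for Stop and Fill.

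For a split, condition on the algorithm's randomness and on all days before day $k$. Fix an arrival on day $k$. The joint law of its set $D$ and $(C_{k+1},\dots,C_{K+1})$ is invariant under permutations of $C_k$. Let $Y$ be one of $B_k,\dots,B_K,C_{K+1}$. Given $D$, each member of $D$ therefore lies in $Y$ with probability $\mathbb E|D\cap Y|/|D|$. The ranking depends on no further information, so the probability of a sign-up in $Y$ is at most
$$\mathbb E|D\cap Y|/|D|=q_k\,\mathbb E|D\cap Y|/\ell.$$
Thus the expected sign-ups in $Y$ on day $k$ are at most $q_k$ times that day's demand for $Y$.

Each of $B_1,\dots,B_K,C_{K+1}$ is a uniformly random subset of $C_1$, independent of the days before the split. Hence $B_k$ starts its subplan with at most $(x_k+\lambda q_k)m$ expected sign-ups per member, and $C_{K+1}$ ends with at most $x_{K+1}m$. The claim follows by induction. The algorithm's expected objective is therefore at most $(\gamma V+(1-\gamma)U(0))nm$.

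*The benchmark.* For a volunteer in a split, place as many members of $D\cap C_{K+1}$ as possible on the first page, choosing uniformly if there are too many. Over the day's compatibility sets, $|D\cap C_{K+1}|$ is hypergeometric with mean $\ell$ and variance at most $\ell$. By symmetry, each member of $C_{K+1}$ receives a sum of independent Bernoulli variables with mean between $(1-\ell^{-1/2})K\delta m$ and $K\delta m\le m$. Truncation at $m$ loses at most $\sqrt m$ in expectation. Every opportunity treated by Fill reaches its threshold.

So $\mathrm{OPT}\ge(V-\ell^{-1/2}-m^{-1/2})nm$ on every realization of the instance. Let $\ell,m\to\infty$. $\square$

**Step (ii): Defining the Prices.** Put
$$\Gamma_0=\inf_{\text{plans with }V>0}\frac{U(0)}V,\qquad\Psi(x)=\inf_{\text{plans}}\big(U(x)-\Gamma_0V\big).$$
Lemma 1 gives the bound in Proposition 1. The function $\Psi$ is concave and nondecreasing, with $\Psi(0)=0$. Stop and Fill give $\Psi(x)\le\min\{x,1-\Gamma_0\}$. It remains to prove (3).

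Fix $K$ and $\delta$ with $K\delta\le1$, and let $\beta=1-\delta/\lambda$. A *staircase* is a sequence $0\le T_0\le\dots\le T_K$. Its profile $G$ equals $0$ below $T_0$ and equals $\beta^{K-k}$ on $[T_k,T_{k+1})$, where $T_{K+1}=\infty$. Write
$$A_k=\int_0^{T_k}G,\qquad r_k=R_G(T_k),\qquad\Phi=\int(1-\psi)(1-G)+\delta\sum_{k=1}^Kr_k.$$

Suppose that $T_0<T_1$. Starting from $(x_1,P_1)=(T_0,\Psi(T_0))$, define
$$(x_{k+1},P_{k+1})=\beta(x_k,P_k)+(1-\beta)(T_k,\Psi(T_k)),\qquad q_k=(T_k-x_k)/\lambda.$$
Then $x_k=\int(1-G^{(k)})$ and $P_k=\int\psi(1-G^{(k)})$, where $G^{(k)}(\xi)=\mathbb 1\{\xi\ge T_0\}\beta^{\#\{1\le j<k:\,T_j>\xi\}}$. Since $G=\beta^{K-k+1}G^{(k)}$ below $T_k$,
$$A_k=\beta^{K-k+1}\lambda q_k,\qquad r_k=\frac{\Psi(T_k)-P_k}{\lambda q_k},\qquad\Phi=x_{K+1}-P_{K+1}+\delta\sum_kr_k.$$

Let $I_k=\sum_{j>k}\delta/A_j$. The solution of (7) is $N_{k+1}=\beta^{K-k}(1+I_k)$. Also, $N_k>N_{k+1}$ is equivalent to $q_kN_{k+1}<1$. So the $q_k$ define a valid split exactly when
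$$A_k(1+I_k)<\lambda-\delta\qquad(k=1,\dots,K).\tag{8}$$
Call a staircase *realizable* if $T_0<T_1$ and (8) holds. This property is invariant under translation.

For a realizable staircase, use this split and optimize over its subplans. This gives
$$N_1\Psi(T_0)\le x_{K+1}-\Gamma_0K\delta+\sum_k(N_k-N_{k+1})\Psi(T_k).$$
By (7),
$$N_{k+1}P_{k+1}-N_kP_k+(N_k-N_{k+1})\Psi(T_k)=\delta r_k.$$
Summing this identity over $k$ turns the preceding inequality into $\Phi\ge\Gamma_0K\delta$.

**Step (iii): Removing the Realizability Condition.**

**Lemma 2.** *Every staircase with $T_0<T_1$ satisfies $\Phi\ge\Gamma_0K\delta$.*

*Proof.* Replace $\psi$ by
$$\psi_\varepsilon(\xi)=\frac1\varepsilon\int_0^\varepsilon\psi(\xi+y)\,dy+\varepsilon e^{-\xi},$$
which is continuous, strictly decreasing and integrable. Let $\Phi_\varepsilon$ be the resulting functional, and compute the $r_k$ with $\psi_\varepsilon$. Averaging Step (ii) over translations by $y\in[0,\varepsilon]$ loses at most $\varepsilon$, and the exponential term loses at most another $\varepsilon$. Hence $\Phi_\varepsilon\ge\Gamma_0K\delta-2\varepsilon$ on realizable staircases.

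The function $\Phi_\varepsilon$ is continuous on the set of all staircases and tends to infinity with $T_K$. It therefore has a minimizer. We show that this minimizer is a limit of realizable staircases.

First raise $T_0$ slightly, together with any $T_k$ equal to it. For those $k$, the price $r_k$ falls. Writing $\psi_0=\psi_\varepsilon(T_0)$, minimality gives
$$\sum_{j:\,T_j>T_0}\frac{\delta(\psi_0-r_j)}{A_j}\le1-\psi_0.\tag{9}$$

Next take $k$ with $T_k>T_{k-1}$, and lower $T_k$ slightly. Just below its old value, $G$ increases from $g=\beta^{K-k+1}$ by the amount $g\delta/(\lambda-\delta)$. Writing $\psi_k=\psi_\varepsilon(T_k)$, minimality gives
$$(\lambda-\delta)\frac{r_k-\psi_k}{A_k}\ge1-\psi_k+\sum_{j>k}\frac{\delta(r_j-\psi_k)}{A_j}.$$
The right side equals
$$(r_k-\psi_k)(1+I_k)+\Big[1-r_k-\sum_{j>k}\frac{\delta(r_k-r_j)}{A_j}\Big].$$
The bracket is positive by (9), because $r_k<\psi_0$ and every term in (9) is positive. Dividing by $r_k-\psi_k>0$ proves (8) for this $k$. If $T_k=T_{k-1}>T_0$, then (8) passes from $k-1$ to $k$, since $A_k=A_{k-1}$ and $I_k<I_{k-1}$.

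Finally, suppose that exactly the targets $T_1,\dots,T_d$ equal $T_0$. Raise them together by $\varepsilon'>0$. For small $\varepsilon'$, the strict inequalities (8) with $k>d$ persist. For $k\le d$, as $\varepsilon'\to0$,
$$A_k(1+I_k)\to(d-k)\delta\le1-\delta<\lambda-\delta.$$
The perturbed staircase is therefore realizable.

It follows that $\Phi_\varepsilon\ge\Gamma_0K\delta-2\varepsilon$ on all staircases. Let $\varepsilon\to0$. $\square$

Given a path, apply Lemma 2 with $\delta=o/K$, $T_0=x_0$ and $T_k=T(k\delta)$ for $k\ge1$. As $K\to\infty$, the profiles converge uniformly to $G_o$. Their averages $R$ converge uniformly on $[T(0),T(o)]$, where the denominators are bounded away from zero. The Riemann sums of the monotone function $R_{G_o}(T(\cdot))$ converge to its integral. This proves (3), and hence Proposition 1. $\square$

### A.2. Proof of Theorem 1

The vectors $p_t$ depend only on the instance, so sign-ups are independent across volunteers. Let $r_{i,t}=\rho_i(p_{i,t}/d_{i,t})$, evaluated on the day of volunteer $t$. We omit pairs with $d_{i,t}=0$.

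**Step (i): A Bound for Each Opportunity.** Fix $i$, and let $G$ be its final profile. Put $x=\sum_tp_{i,t}/m_i$ and $P=\sum_tp_{i,t}r_{i,t}/m_i$. Summing the updates (5) gives
$$x=\int(1-G),\qquad P=\int\psi(1-G)\le1-\Gamma.\tag{10}$$

**Lemma 3.** *If $0\le o_t\le d_{i,t}/m_i$ and $o=\sum_to_t\le1$, then*
$$\min\{1,x\}-P\ge\sum_to_t(\Gamma-r_{i,t}).$$

*Proof.* The right side is at most $\Gamma\le1-P$. So it suffices to prove $x-P+\sum_to_tr_{i,t}\ge\Gamma o$. For $o=0$ this follows from $\psi\le1$. For $o>0$, we make three comparisons.

First, $r_{i,t}\ge R_G(T_{i,t})$. Indeed, $G$ is the profile used for volunteer $t$ multiplied by a nondecreasing function. Such a reweighting cannot increase the average of the nonincreasing function $\psi$. If $G$ vanishes below $T_{i,t}$, use instead $r_{i,t}\ge\psi(T_{i,t})\ge\psi(\inf\{G>0\})$.

Second, let $\nu(\xi)=-\lambda\ln G(\xi)\in[0,\infty]$. By (5),
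$$\nu(\xi)\ge\sum_{t:\,T_{i,t}>\xi}o_t.$$
For $0\le s<o$, define $T(s)=\inf\{\xi:\nu(\xi)<o-s\}$, and extend $T$ to $s=o$ by its left limit. Then $|\{s:T(s)>\xi\}|=\min\{o,\nu(\xi)\}$. So $T$ stochastically dominates the $T_{i,t}$ weighted by $o_t$. Since $R_G$ is nonincreasing,
$$x-P+\sum_to_tr_{i,t}\ge\int(1-\psi)(1-G)+\int_0^oR_G(T(s))\,ds.\tag{11}$$

Third, $G\le e^{-o/\lambda}$ below $T(0)$. On $[0,T(0))$, replace $G$ by $e^{-o/\lambda}\mathbb 1\{\xi\ge x_0\}$, choosing $x_0$ to preserve its integral. This moves weight to the right, so $\int_0^{T(0)}\psi G$ does not increase. Hence neither term on the right of (11) increases.

The new profile is exactly $G_o$ for the path $(o,x_0,T)$, so (3) completes the proof. If $x_0=T(0)$, apply (3) to the target $\max\{T,x_0+\varepsilon\}$ and let $\varepsilon\downarrow0$, using the right-continuity of $\psi$. $\square$

**Step (ii): Comparison with the Benchmark.** Let $p_t^*\in\mathcal P_t$ be the unconditional sign-up probabilities under OPT. Write
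$$\mu_i=\sum_tp_{i,t},\qquad\mu_i^*=\sum_tp^*_{i,t},\qquad F^*=\sum_i\mu_i^*,\qquad Q^*=\sum_i\min\{\mu_i^*,m_i\}.$$
Jensen's inequality gives $\mathrm{OPT}\le\gamma F^*+(1-\gamma)Q^*$.

Apply Lemma 3 with $o_t=p^*_{i,t}/\max\{m_i,\mu_i^*\}$. Multiplying by $m_i$ and summing over $i$ gives
$$\sum_i\min\{\mu_i,m_i\}\ge\Gamma Q^*+\sum_{i,t}r_{i,t}(p_{i,t}-p^*_{i,t}).$$
First-order optimality in (4) gives $\sum_i(\gamma+(1-\gamma)r_{i,t})(p_{i,t}-p^*_{i,t})\ge0$ for every $t$. Combining the two,
$$\gamma\sum_i\mu_i+(1-\gamma)\sum_i\min\{\mu_i,m_i\}\ge\gamma F^*+(1-\gamma)\Gamma Q^*.$$
The right side equals
$$\big(\gamma+(1-\gamma)\Gamma\big)\big(\gamma F^*+(1-\gamma)Q^*\big)+\gamma(1-\gamma)(1-\Gamma)(F^*-Q^*),$$
which is at least $(\gamma+(1-\gamma)\Gamma)\,\mathrm{OPT}$.

**Step (iii): Random Sign-ups.** Let $Z$ be a sum of independent Bernoulli variables with mean $\mu$.

- If $\mu\le m/2$, then $\mathbb E(Z-m)^+\le\mathrm{Var}(Z)/(4(m-\mu))\le\mu/(2m)$.
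- If $m/2<\mu\le m$, then $\mathbb E(Z-m)^+\le\sqrt\mu/2\le\mu/\sqrt{2m}$.
- If $\mu>m$, thin the variables until their total mean is $m$.

In all cases, $\mathbb E\min\{Z,m\}\ge(1-1/\sqrt{2m})\min\{\mu,m\}$. Together with Step (ii), this proves the theorem. $\square$

## Appendix B: Omitted Details from Section 3

### B.1. Proof of Theorem 2

While $b>0$ in (6), we have $a'>0$ and $\frac12-a'=a(1-b)/(2a+b)$. So $b$ starts at $\frac12$ and has derivative in $(-1,-\frac12)$ for $u>0$, until it reaches zero. Hence $\tau\in(\frac12,1)$.

**Step (i): Identifying the Prices.** Let $\lambda>1$ and let $(\Gamma,\Psi)$ be admissible. In (2), take $o=1$ and a constant target decreasing to $x_0$. This gives
$$x_0-\Psi(x_0)+\psi(x_0)\ge\Gamma.$$
Multiply by $e^{-x_0}$ and integrate over $[0,1]$ to obtain
$$\Psi(1)/e\ge\Gamma(1-1/e)-(1-2/e).$$
Since $\Psi(1)\le1-\Gamma$, it follows that $\Gamma\le1-1/e$. If $\Gamma=1-1/e$, the differential inequality is an equality almost everywhere. This forces $\psi(\xi)=(1-e^{\xi-1})^+$. It remains to decide when these prices are admissible for $\Gamma=1-1/e$.

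**Step (ii): Reduction to a Mean and a Variance.** Put $w(\xi)=1/e+\xi-\Psi(\xi)$. Then $w(\xi)=e^{\xi-1}$ for $\xi\le1$, and $w'=1-\psi=\min\{w,1\}$ everywhere.

Fix a path, and let $w_0=w(x_0)$. Let $\pi$ and $\sigma^2$ be the mean and variance of $w(\Xi_s)-w_0$. Put $y=w(T(s))-w_0-\pi>0$. In a time variable $u$ with $du=ds/\lambda$, the variable $\Xi_s$ jumps to the target at rate one. Therefore
$$\pi'=y,\qquad(\sigma^2)'=y^2-\sigma^2,\tag{12}$$
with $\pi=\sigma=0$ initially.

Consider the density proportional to $G_s\,dw$ on $[w_0,w(T(s))]$. Under this density, $1-r(s)$ is the harmonic mean of $\min\{w,1\}$. The arithmetic mean of $w$ is $w_0+v$, where
$$v=\frac{(\pi+y)^2-\pi^2-\sigma^2}{2y}=\pi+\frac y2-\frac{\sigma^2}{2y}.$$
Hence $1-r\le w_0+v$. Since $x-P=w_0+\pi-1/e$,
$$x(o)-P(o)+\int_0^or\,ds-\Big(1-\frac1e\Big)o\ \ge\ (1-o)\Big(w_0-\frac1e\Big)+\pi_{\rm final}-\lambda\int v\,du.\tag{13}$$

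**Step (iii): A Potential Function.** On $[0,\tau]$, let $c(u)=b\sqrt{2a}\ge0$. We claim that
$$\frac d{du}\big(u\pi+c\sigma\big)\ge v,\tag{14}$$
with equality when $y/\sigma=1/\sqrt{2a}$.

Write $\zeta=y/\sigma$. By (12), the claim is equivalent to
$$c'\ge\Big(\frac12-u\Big)\zeta-\frac1{2\zeta}-\frac{c\,(\zeta^2-1)}2.$$
The right side is concave in $\zeta>0$. Its derivative at $\zeta=1/\sqrt{2a}$ is $\frac12-u+a-b=0$. Its maximum is therefore $(b/2-2a+ab)/\sqrt{2a}$. By (6),
$$c'=\frac{(2a+b)a'-2a}{\sqrt{2a}}=\frac{b/2-2a+ab}{\sqrt{2a}},$$
which proves the claim.

**Step (iv): Sufficiency.** Let $\lambda=\lambda^*=1/\tau$, and let $u$ run from $(1-o)\tau$ to $\tau$. The potential starts at zero, and $c(\tau)=0$. So (14) gives $\int v\,du\le\tau\pi_{\rm final}$. The right side of (13) is nonnegative, and hence $\Gamma(\lambda^*)=1-1/e$.

The algorithm for $\lambda^*$ also serves every $\lambda\le\lambda^*$. For the matching bound, Proposition 1 of [VM] shows that no online algorithm beats $1-(1-\gamma)/e$, using instances with a common threshold $m\to\infty$. With one volunteer per day, those instances have daily demand at most $1/m\le\lambda$.

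**Step (v): Necessity.** Let $\lambda>\lambda^*$. On $[0,\tau]$, define
$$y(0)=1,\qquad\frac{y'}y=\frac{\frac12-a-b}{2a+b},\qquad\pi(u)=\int_0^uy,\qquad\sigma^2=2ay^2.$$
Equation (6) shows that these functions satisfy (12). They also give equality in (14). Moreover,
$$(\pi+y)'=\frac{y\,(a+\frac12)}{2a+b}>0.$$

We may therefore define a path by $o=1$, $x_0=0$ and
$$w(T(s))=1/e+\varepsilon\,(\pi+y)(s/\lambda).$$
Along this path, the harmonic and arithmetic means in Step (ii) differ by $O(\varepsilon^2)$. The left side of (13) thus equals
$$\varepsilon\Big(\pi(1/\lambda)-\lambda\int_0^{1/\lambda}v\,du\Big)+O(\varepsilon^2)=-\varepsilon\lambda\,c(1/\lambda)\,\sigma(1/\lambda)+O(\varepsilon^2).$$
Since $0<1/\lambda<\tau$, this is negative for small $\varepsilon$. So $1-1/e$ is not admissible. The supremum $\Gamma(\lambda)$ is attained, and hence $\Gamma(\lambda)<1-1/e$. $\square$

### B.2. Proof of Theorem 3

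The coefficients $\lambda\eta^2$ and $4\lambda(1-\eta)$ both increase with $\lambda$. Evaluating at $\lambda=3$ shows that $z\le0.38$ and $\eta\ge0.846$ for all $\lambda\ge3$. Consequently,
$$\eta^2z\le2\eta-1,\qquad(4\eta^2-1)z\le8\eta-6.\tag{15}$$

**Step (i): Upper Bound.** Let $(\Gamma,\Psi)$ be admissible. Take $o=1$, $x_0=0$ and
$$q(s)=ze^{-s/(2\lambda)},\qquad x(s)=\int_0^sq,\qquad T=x+\lambda q.$$
Then $T'=q/2>0$, so this is a path. Define
$$N(s)=\frac2z\,e^{s/(2\lambda)}-\Big(\frac{2\eta}z-\eta^2\Big)e^{s/\lambda}.$$
We have $N(1)=1$ and $N-\lambda N'=1/q$. By (15), $N'\le0$.

Equation (1) gives $r=(NP)'-N'\Psi(T)$. Since $\Psi\le1-\Gamma$, inequality (2) yields
$$\Gamma\le x(1)+(N(0)-1)(1-\Gamma).$$
Rearranging and using the equation for $z$,
$$N(0)(1-\Gamma)\ge1-2\lambda(1-\eta)z=\lambda z^2N(0).$$
Hence $\Gamma\le1-\lambda z^2$.

**Step (ii): Lower Bound.** Let $\Gamma=1-\lambda z^2$. For $\zeta\in[0,z]$, put
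$$X(\zeta)=1-\lambda\eta^2\zeta^2-4\lambda(1-\eta)\zeta,\qquad\Psi(X(\zeta))=\lambda(z^2-\zeta^2).$$
Set $\Psi=\lambda z^2$ on $[1,\infty)$. The slope of $\Psi$ at $X(\zeta)$ is $\zeta/(\eta^2\zeta+2(1-\eta))$. This is increasing in $\zeta$ and at most $1$. So $\Psi$ is concave and nondecreasing, and $\Psi(x)\le\min\{x,1-\Gamma\}$.

Fix a path. Define $\zeta(s)\ge\omega(s)\ge0$ by $P=\lambda(z^2-\zeta^2)$ and $\Psi(T)=\lambda(z^2-\omega^2)$. With $q=x'$, we have $qr=P'=\zeta^2-\omega^2$. It follows that $\zeta(s)\ge\zeta(0)e^{-s/(2\lambda)}$. We claim that
$$q+r-qr\ge2\zeta-\zeta^2.\tag{16}$$

If $\omega=0$, this is the arithmetic–geometric mean inequality. Otherwise $T=X(\omega)$. Jensen's inequality gives $P\le\Psi(x)$, so $X(\zeta)\le x<T$. Thus $\zeta>\omega$, and
$$\kappa:=\frac q{\zeta-\omega}\le\eta^2(\zeta+\omega)+4(1-\eta).$$
By (15), $2(\kappa-1)-\omega\le(4\eta^2-1)z+6-8\eta\le0$. Therefore
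$$q+r=\zeta\Big(\kappa+\frac1\kappa\Big)-\omega\Big(\kappa-\frac1\kappa\Big)\ge2\zeta-2\omega(\kappa-1)\ge2\zeta-\omega^2,$$
which proves (16).

Now define
$$H(\zeta)=\int_0^1\big(2\zeta e^{-s/(2\lambda)}-\zeta^2e^{-s/\lambda}\big)\,ds=1-X(\zeta)-\lambda\zeta^2.$$
The integrand is nonincreasing in $s$. So by (16), the left side of (2) satisfies
$$x_0-\Psi(x_0)+\int_0^o(q+r-qr)\,ds\ \ge\ o\big[x_0-\Psi(x_0)+H(\zeta(0))\big].\tag{17}$$
The bracket equals $\Gamma$ for $x_0\le1$ and exceeds it for $x_0>1$. Hence $(\Gamma,\Psi)$ is admissible. $\square$

### B.3. Proof of Corollary 2

Keep the notation of B.2, and let $L=\lambda z^2=1-\Gamma$. We have $z\le\lambda^{-1/2}$ and $\Gamma=H(z)=2z+O(1/\lambda)$. Substituting into $z=\sqrt{(1-\Gamma)/\lambda}$ gives $\Gamma=2/\sqrt\lambda+O(1/\lambda)$. Proposition 1 now gives the upper bound.

For the guarantee, use the simpler prices $\Psi(x)=\min\{2zx,L\}$. Inequality (16) still holds, because either $r=2z$ or $\omega=0$. So (17) holds as well. Its bracket is concave in $x_0$ on $[0,L/(2z)]$ and increasing afterwards. The values at the two endpoints are $\Gamma$ and $L(1-2z)/(2z)$. Hence $(\Gamma,\Psi)$ is admissible for large $\lambda$.

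With $x$ and $P$ as in (10), every threshold $m_i\ge1$ satisfies
$$\mathbb E\min\{Z_i,m_i\}/m_i\ge1-\prod_t(1-p_{i,t}/m_i)\ge1-e^{-x}.$$
Also, (10) gives $P\le\Psi(x)$. We claim that
$$1-e^{-x}-P\ge\alpha\min\{\Gamma,x-P\},\qquad\alpha=1-O(\lambda^{-1/2})\le1.$$

If $x\le2\Gamma$, this follows from $1-e^{-x}\ge x-\Gamma x$ and $x-P\ge(1-2z)x$. If $x\ge2\Gamma$, note that $1-e^{-x}-\Psi(x)$ is concave on $[2\Gamma,L/(2z)]$ and increasing afterwards. At the two endpoints it is at least $2\Gamma(1-\Gamma-2z)$ and $\Gamma-e^{-L/(2z)}$. This proves the claim.

The proof of Lemma 3 shows that $\min\{\Gamma,x-P\}\ge\sum_to_t(\Gamma-r_{i,t})$. Therefore
$$\mathbb E\min\{Z_i,m_i\}/m_i-P\ge\sum_to_t(\alpha\Gamma-r_{i,t}).$$
Step (ii) of A.2, with this inequality in place of Lemma 3, gives the ratio $\gamma+(1-\gamma)\alpha\Gamma$. Since $\alpha\Gamma=2/\sqrt\lambda+O(1/\lambda)$, the corollary follows. $\square$
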